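# A sharp finite-step test for symmetry invariance of stable analytic systems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Many sensory systems respond identically to two stimuli that differ only in scale. This property is called *fold-change detection* (FCD) [1, 2]. Shoval, Alon and Sontag [3] placed it in a general framework, in which scalings are replaced by a set $\mathcal P$ of transformations of the input values. Their main theorem concerns analytic systems with a globally asymptotically stable steady state for each constant input. It asserts that such a system, if irreducible (accessible and observable), has $\mathcal P$-invariant responses exactly when every transformation in $\mathcal P$ is matched by a transformation of the state, called an equivariance. Later work treated systems without stable steady states and time-dependent transformations [4], and gave normal forms for one-parameter groups [5]. The recent survey [6] still takes the theorem of [3] as the basic characterization.

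These results deduce an equivariance from invariance for *all* inputs. An experiment, however, typically applies a few steps to a pre-adapted system. How many consecutive steps are needed to force the symmetry? The closest work that we know of is by Sontag, Wang and Megretski [7]. They showed that single steps do not identify bilinear systems, while pulses of varying width identify generic ones. A bound on the number of experiments needed to identify parameters is given in [8]. We look for a bound on the number of steps that holds for every system, generic or not.

Keeping analyticity in the state, forward completeness and global stability, we strengthen the theorem of [3] in three ways.

1. **Finitely many steps suffice, and we find the exact number.** Suppose that an $n$-dimensional system and the transformations are also analytic in the input, which ranges over a connected open set. Then invariance for inputs with $n$ steps, applied from a single background level, implies invariance for all inputs and backgrounds. For every $n\ge2$ this fails with $n-1$ steps, even for FCD and even if all backgrounds are tested. Without analyticity in the input, the optimal number from a single background is $2n$.

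2. **Irreducibility is not needed.** The equivariances then live on a canonical reduced system, whose dimension $r\le n$ replaces $n$ in the bounds. Solving the equivariance equations on any open subset of the reduced state space is enough.

3. **Backward completeness is not needed.** The proof in [3] uses a theorem of Sussmann [9] on complete vector fields, although only forward completeness is assumed. We show that the equivariance can then fail to be globally defined. When the transformations are homeomorphisms, it always becomes global after the reduced state space is enlarged, with no increase in dimension.

Our reduction adapts the realization theory of Sussmann [9], Hermann and Krener [10], and Jakubczyk [11]. From them we take the use of orbits of a product system, and of responses as coordinates. The upper bound $2n$ comes from Krener's argument [12], which gains one dimension per step. The bound $n$ rests on showing that a step with a variable level gains two dimensions. This is analogous to Palatini's lemma on secant varieties [13]. The lower bounds use chains, in the spirit of Moore's examples for finite automata [14].

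Section 2 states the results, and Section 3 illustrates them. Section 4 proves the main theorem, and Section 5 proves that its bounds are optimal. Section 6 derives a test for FCD that uses one randomly chosen pair of experiments.

## 2 Setting, definitions, and statement of results

We consider systems $\Sigma$ of the form

$$\dot z=F(z,u),\qquad y=h(z). \tag{1}$$

The state space $\mathbb Z$ is an open subset of $\mathbb R^n$ or, more generally, an $n$-dimensional real-analytic manifold (Hausdorff and second countable). Input values lie in a nonempty set $\mathbb U\subseteq\mathbb R^m$, and outputs in $\mathbb R^q$. Inputs are piecewise continuous, with one-sided limits in $\mathbb U$. We write $F_v=F(\cdot,v)$. Unless stated otherwise, the word "system" includes these assumptions:

- **(A1)** The map $h$ and each $F_v$ are real-analytic, and $F$ and $\partial F/\partial z$ are continuous in $(z,u)$.
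- **(A2)** For every initial state $z$ and input $u$, the solution exists for all $t\ge0$. Its output is denoted by $\psi(t,z,u)$.
- **(A3)** Each $F_v$ has a steady state $\sigma(v)$ that is Lyapunov stable and attracts all of $\mathbb Z$.

The system is *jointly analytic* if, in addition, $\mathbb U$ is open and connected and $F$ is analytic in $(z,u)$. It *adapts* if $h(\sigma(v))$ does not depend on $v$. We do not assume adaptation.

### 2.1 Invariance

Two systems with the same input set are *equivalent* if their responses $\psi(t,\sigma(v),u)$ agree for all $t$, $v$ and $u$. For a continuous map $\pi:\mathbb U\to\mathbb U$, let $\Sigma^\pi$ be the system $\dot z=F(z,\pi u)$, $y=h(z)$. Its steady states are $\sigma(\pi v)$.

**Definition 2.1** ([3]) The system $\Sigma$ is $\mathcal P$-*invariant* if it is equivalent to $\Sigma^\pi$ for each $\pi\in\mathcal P$, that is, if

$$\psi(t,\sigma(v),u)=\psi(t,\sigma(\pi v),\pi u)$$

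for all $t$, $v$, $u$ and $\pi\in\mathcal P$. □

FCD is the case in which $\mathbb U=\mathbb R_{>0}$ and $\mathcal P$ consists of all scalings.

If $\Sigma_1$ and $\Sigma_2$ are equivalent, so are $\Sigma_1^\pi$ and $\Sigma_2^\pi$. Hence invariance depends only on the equivalence class. Since $(\Sigma^g)^{g'}=\Sigma^{gg'}$, it also follows that the homeomorphisms of $\mathbb U$ under which $\Sigma$ is invariant form a group.

### 2.2 The staircase test

A *staircase with $k$ steps* is a word $w=(u_1,t_1)\cdots(u_k,t_k)$ with $u_i\in\mathbb U$ and $t_i\ge0$. It represents the input that holds the level $u_1$ for time $t_1$, then $u_2$ for time $t_2$, and so on. We write $z\cdot w$ for the state reached from $z$, and $\pi w$ for the staircase with levels $\pi u_i$ and the same durations. A set $D$ is *forward invariant* if $D\cdot w\subseteq D$ for all $w$.

**Definition 2.2** The system passes the *$k$-step test* for $\pi$ at the background $\bar u$ if

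$$h(\sigma(\bar u)\cdot w)=h(\sigma(\pi\bar u)\cdot\pi w) \tag{2}$$

for all staircases $w$ with $k$ steps. □

Durations may be zero, so this test includes all shorter ones. Equivalent systems pass the same tests.

### 2.3 Equivariances and the reduced system

**Definition 2.3** A $\pi$-*equivariance* on an open set $D\subseteq\mathbb Z$ is a differentiable map $\rho:D\to\mathbb Z$ such that

$$F(\rho(z),\pi u)=\rho'(z)F(z,u),\qquad h(\rho(z))=h(z) \tag{3}$$

for all $z\in D$ and $u\in\mathbb U$. It is *global* if $D=\mathbb Z$, which is the case considered in [3]. □

Let $\mathcal L$ be the Lie algebra generated by the fields $F_v$, and let $\mathcal L(z)$ be its space of values at $z$. The system is *accessible* if $\dim\mathcal L(z)=n$ for all $z$. The *behavior* of a state $z$ is the function

$$b(z):\ w\mapsto h(z\cdot w)$$

on the set of all staircases. The system is *observable* if $b$ is injective. (By Lemma 4.2(i), allowing all inputs gives the same notion.) It is *irreducible* if it is accessible and observable.

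Let $S$ be the set of states at which $\dim\mathcal L(z)$ is smallest. Let $\mathbb Z_*$ be obtained from $S$ by identifying states with the same behavior.

**Proposition 2.4** *For every system $\Sigma$, the set $\mathbb Z_*$ is an analytic manifold on which $F$ and $h$ induce an irreducible system $\Sigma_*$ equivalent to $\Sigma$. If $\Sigma$ is jointly analytic, so is $\Sigma_*$. The dimension $r$ of $\Sigma_*$ is at most $n$. It equals $n$ exactly when $\Sigma$ is irreducible, and in that case $b$ identifies $\Sigma$ with $\Sigma_*$.*

We call $\Sigma_*$ the *reduced system*.

### 2.4 Statement of main results

**Theorem 1** *Let $\Sigma$ satisfy (A1)–(A3), and let $r$ be the dimension of $\Sigma_*$. Let $\mathcal P$ be a set of continuous onto maps $\mathbb U\to\mathbb U$, and fix any $\bar u\in\mathbb U$. Put*

$$k=\begin{cases} r&\text{if $\Sigma$ is jointly analytic and every $\pi\in\mathcal P$ is analytic,}\\ 2r&\text{otherwise.}\end{cases}$$

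*The following are equivalent.*

- *(a) $\Sigma$ is $\mathcal P$-invariant.*
- *(b) For each $\pi\in\mathcal P$, $\Sigma$ passes the $k$-step test at $\bar u$.*
- *(c) For each $\pi\in\mathcal P$, $\Sigma_*$ has a $\pi$-equivariance on some nonempty open set.*
- *(d) For each $\pi\in\mathcal P$, $\Sigma_*$ has a $\pi$-equivariance that is an analytic diffeomorphism between two open, forward invariant sets, each containing all the steady states.*

*If $F_v$ is complete for at least one $v$, the equivariances in (d) can be taken to be global. If every $\pi\in\mathcal P$ is a homeomorphism then, without this completeness assumption, (a)–(d) are also equivalent to:*

- *(e) $\Sigma$ is equivalent to an irreducible $r$-dimensional system on which the group generated by $\mathcal P$ acts by global analytic equivariances.*

One may always use $n$ in place of $r$ in (b), so the test does not require computing $\Sigma_*$. For an irreducible system with one complete vector field, the equivalence of (a) and (d) gives the conclusion of [3].

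**Theorem 2** *The numbers of steps in Theorem 1 are optimal, and analyticity in the state is essential.*

- *(i) For every $n\ge2$ there is an irreducible adapting system on $\mathbb R^n$, with $\mathbb U=\mathbb R$, $F$ polynomial and $h$ linear, that passes the $(n-1)$-step test for every translation at every background, but is invariant under no nonzero translation. Replacing $u$ by $\ln u$ gives a jointly analytic example for scalings.*
- *(ii) For every $n\ge1$ there is an irreducible system on $\mathbb R^n$, with $F$ affine in $z$ and $C^\infty$ in $u\in\mathbb R$, that passes the $(2n-1)$-step test for $\pi u=-u$ at $\bar u=0$, but is not invariant under $\pi$.*
- *(iii) For every $k\ge1$ there is a planar adapting $C^\infty$ system, satisfying (A2) and (A3) but not analytic, that passes the $k$-step test for every translation at every background, but is invariant under no nonzero translation.*

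## 3 Examples illustrating the main theorem

In these examples $\mathbb U=\mathbb R$, the output is the coordinate $y$, and the transformations are the translations $u\mapsto u+p$. Replacing $u$ by $\ln u$ turns them into examples about FCD.

**Example 3.1** (*Single steps can mislead.*) Write $a=x+u+u^2y$, and consider

$$\dot x=-a-u^2(a-y),\qquad \dot y=a-y.$$

For constant $u$ we have $\dot a=-a$, so $\sigma(u)=(-u,0)$ is globally asymptotically stable. The response to a step from $u_0$ to $u_1$ is $y(t)=(u_1-u_0)te^{-t}$, which is translation invariant. After two steps, however, translating all levels by $p$ changes the output by

$$2p\,(u_1-u_0)(u_2-u_1)\,t_1t_2\,e^{-t_1-t_2}.$$

By Theorem 1, a jointly analytic planar system can never conceal such a failure for two steps. □

**Example 3.2** (*The reduction is necessary.*) The system

$$\dot x=u-x,\qquad \dot y=u-x-y,\qquad \dot c=u^3-c$$

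is translation invariant, because $c$ does not affect the output. The third component of (3) reads

$$(u+p)^3-\rho^c=(u-x)\,\partial_x\rho^c+(u-x-y)\,\partial_y\rho^c+(u^3-c)\,\partial_c\rho^c .$$

Comparing coefficients of $u^2$ gives $p=0$. So for $p\ne0$ the system itself has no equivariance, even locally. The reduced system is the $(x,y)$-subsystem, which has the equivariance $(x,y)\mapsto(x+p,y)$. □

**Example 3.3** (*The enlargement in (e) is necessary.*) Consider

$$\dot x=u-x,\qquad \dot y=(u-x)^2-y$$

on $\mathbb Z=\{V>0\}$, where $V=y+2+\sin x$. With $s=u-x$,

$$\dot V+V=s^2+s\cos x+2+\sin x>0,$$

so solutions stay in $\mathbb Z$. Assumptions (A1)–(A3) hold with $\sigma(u)=(u,0)$, and the system is translation invariant. It is accessible, because the vectors $(s,s^2-y)$, $s\in\mathbb R$, span the plane. It is observable, because $y$ and $\dot y$ determine $(u-x)^2$ for all $u$.

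Any solution of (3) has $\rho^y=y$. Hence $(u+p-\rho^x)^2=(u-x)^2$ for all $u$, and so $\rho(x,y)=(x+p,y)$. For $p=1$ this does not map $\mathbb Z$ into itself. Thus the theorem of [3], read literally, needs a further hypothesis. Here (e) is satisfied by the same equations on the whole plane. □

## 4 Details and proof of Theorem 1

We use two standard facts.

First, for fixed levels, $z\cdot w$ is analytic in $(z,t_1,\dots,t_k)$ on a neighborhood of $\mathbb Z\times[0,\infty)^k$. For a jointly analytic system it is analytic in these variables and the levels together. For fixed $w$, the map $z\mapsto z\cdot w$ is a diffeomorphism onto an open set.

Second, define the *orbit* of $z$ as the set of points joined to $z$ by finitely many forward or backward trajectories of the fields $F_v$. The orbit theorem for analytic vector fields [15, 16] says that every orbit is a connected immersed analytic submanifold, with tangent space $\mathcal L(z)$ at each of its points $z$. It does not require completeness.

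### 4.1 Stability and accessibility

**Lemma 4.1** *The set $S$ is a single orbit. It is a closed embedded submanifold and contains all the steady states. The restriction $\Sigma|_S$ is an accessible system equivalent to $\Sigma$.*

*Proof.* Let $d$ be the minimum of $\dim\mathcal L(z)$. This dimension is lower semicontinuous and constant on orbits, so $S$ is a closed union of orbits. By (A3), it contains every $\sigma(v)$.

Fix $v$. Choose $X_1,\dots,X_d\in\mathcal L$ independent at $\sigma(v)$. Let $\tau(c)$, for $c$ near $0\in\mathbb R^{n-d}$, parametrize an analytic transversal to $\mathcal L(\sigma(v))$ through $\tau(0)=\sigma(v)$. Then

$$(a,c)\mapsto e^{a_1X_1}\circ\cdots\circ e^{a_dX_d}(\tau(c))$$

defines a coordinate box around $\sigma(v)$. The $X_i$ are tangent to all orbits, so each slice $\{c=\text{const}\}$ lies in one orbit. If a slice meets $S$, that orbit has dimension $d$ and the slice is open in it. Consequently $\dot c=0$ along $F_v$ at every point of $S$ in the box.

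By Lyapunov stability, $\sigma(v)$ has an open neighborhood $V$ whose $F_v$-trajectories stay in the box. A trajectory starting in $S\cap V$ therefore has constant $c$. It converges to $\sigma(v)$, so $c=0$. Thus $S\cap V=\{c=0\}\cap V$, and this set lies in the orbit of $\sigma(v)$.

For any $z\in S$, choose $t$ such that $\phi(z):=z\cdot(v,t)\in V$. Then $z$ lies in the orbit of $\sigma(v)$. Since $\phi$ is a local diffeomorphism and $\phi^{-1}(S)=S$, the set $S$ is an embedded analytic submanifold near $z$.

All the fields $F_u$ are tangent to the closed submanifold $S$. So solutions starting in $S$ remain there, and $\Sigma|_S$ inherits (A1)–(A3). It is accessible because $T_zS=\mathcal L(z)$, and it has the same responses from steady states as $\Sigma$. ∎

### 4.2 Behaviors and observability

Let $\Sigma_1$ and $\Sigma_2$ have the same input and output spaces. Their *product* has the state space $\mathbb Z_1\times\mathbb Z_2$, applies the same input to both factors, and has the output $H(z_1,z_2)=h_1(z_1)-h_2(z_2)$. Put

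$$\Gamma=\{(z_1,z_2):\ b_1(z_1)=b_2(z_2)\}.$$

**Lemma 4.2**

- *(i) Two states forming a pair in $\Gamma$ give the same output for every input. The systems are equivalent if and only if $\Gamma\ne\emptyset$.*
- *(ii) $\Gamma$ is a union of orbits of the product.*
- *(iii) If $\Sigma_1$ is accessible and $(z_1,z_2)\in\Gamma$, there is an analytic map $\theta$, defined near $z_1$, with $\theta(z_1)=z_2$ and with graph contained in $\Gamma$.*

*Proof.* (i) On a bounded interval, any input is a uniform limit of staircases with values in a compact subset of $\mathbb U$. By (A1) and Gronwall's inequality, the solutions converge. This proves the first assertion.

If $(z_1,z_2)\in\Gamma$, let $t\to\infty$ in $h_1(z_1\cdot(v,t)w)=h_2(z_2\cdot(v,t)w)$. We obtain $(\sigma_1(v),\sigma_2(v))\in\Gamma$ for every $v$, so the systems are equivalent. The converse is immediate.

(ii) Clearly $\Gamma$ is forward invariant. Conversely, suppose that $x\cdot(v,t)\in\Gamma$. For each $w$, the analytic function $s\mapsto H(x\cdot(v,s)w)$ vanishes for $s\ge t$, and hence at $s=0$. So $x\in\Gamma$.

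(iii) Let $N\subseteq\Gamma$ be the orbit of $(z_1,z_2)$. Brackets in the product are computed componentwise. Thus the tangent space of $N$ at this point projects onto $\mathcal L_1(z_1)$, which is the whole tangent space of $\mathbb Z_1$. The projection $N\to\mathbb Z_1$ therefore has a local analytic section through $(z_1,z_2)$. Take $\theta$ to be its second component. ∎

The next construction serves both to reduce a system and to enlarge it.

**Lemma 4.3** *Let $\{\Sigma_i\}$ be a nonempty family of mutually equivalent accessible systems, and let $M=\bigcup_i b_i(\mathbb Z_i)$ be the set of behaviors of all their states. Then $M$ is the state space of an irreducible system equivalent to them, in which*

$$(\beta\cdot w)(w')=\beta(ww'),\qquad h_M(\beta)=\beta(\text{empty word}). \tag{4}$$

*Each $b_i:\mathbb Z_i\to M$ is an analytic submersion. If all the $\Sigma_i$ are jointly analytic, so is the system on $M$.*

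*Proof.* *Constant rank.* Consider one member of the family and omit its index. Let $K(z)$ be the common kernel of the differentials at $z$ of all the functions $z\mapsto h(z\cdot w)$. For $\phi(z)=z\cdot(v,t)$, clearly $\phi'(z)K(z)\subseteq K(\phi(z))$.

Conversely, suppose that $\phi'(z)\xi\in K(\phi(z))$. For each $w$, the derivative of $h(z\cdot(v,s)w)$ in the direction $\xi$ is analytic in $s$ and vanishes for $s\ge t$. It therefore vanishes at $s=0$, so $\xi\in K(z)$. Hence $\dim K$ is constant on orbits. By Lemma 4.1 an accessible system has just one orbit, so $K$ has a constant codimension $\nu$.

*Charts.* Call a scalar component of an evaluation $\beta\mapsto\beta(w)$ a *coordinate* on $M$. Given a state, choose $\nu$ coordinates $\chi=(\chi_1,\dots,\chi_\nu)$ and an open neighborhood $V$ of the state on which $\chi\circ b$ is a submersion with connected fibers. The tangent spaces of these fibers are the spaces $K(z)$, so $b$ is constant on each fiber. Therefore $\chi$ maps $b(V)$ bijectively onto an open subset of $\mathbb R^\nu$. Local sections of $\chi\circ b$ show that every coordinate is an analytic function of $\chi$ on $b(V)$.

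Take two such charts, $(b_i(V),\chi)$ and $(b_j(V'),\chi')$. By Lemma 4.2(iii), the set $\{z\in V:b_i(z)\in b_j(V')\}$ is open. Its image under $\chi\circ b_i$ is the domain of the transition map. That domain is thus open, and the transition map is analytic by the previous paragraph. The same holds with the two charts exchanged.

We have obtained an analytic atlas on $M$ for which each $b_i$ is a submersion. The topology is Hausdorff, because the coordinates are continuous and separate points.

*Dynamics.* With the definitions (4), we have $b_i(z\cdot w)=b_i(z)\cdot w$ and $h_M\circ b_i=h_i$. Differentiating the first identity for $w=(u,t)$ at $t=0$ shows that $b_i'(z)F_i(z,u)$ depends only on $b_i(z)$ and $u$. This defines $F_M$. Local sections of the $b_i$ show that (A1) is inherited, as is joint analyticity. The $b_i$ carry solutions to solutions, which gives (A2).

Since the systems are equivalent, $\sigma_M(v):=b_i(\sigma_i(v))$ does not depend on $i$. It attracts all of $M$, and it is Lyapunov stable because $b_i$ is continuous and open. This gives (A3) and shows that $M$ is connected.

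To see that $M$ is second countable, let $B$ be a coordinate ball around $\sigma_M(v)$. The open sets $\{\beta:\beta\cdot(v,l)\in B\}$, $l=1,2,\dots$, cover $M$, and the flow embeds each of them in $B$.

Finally, the system on $M$ is accessible because the $b_i$ are submersions relating the vector fields, and hence their brackets. It is observable because the behavior of the state $\beta$ is $\beta$ itself. It is equivalent to each $\Sigma_i$ by Lemma 4.2(i). ∎

*Proof of Proposition 2.4.* Apply Lemma 4.3 to the single system $\Sigma|_S$. This gives $\Sigma_*$, with $r\le\dim S\le n$. If $\Sigma$ is irreducible, then $S=\mathbb Z$ and $b$ is a bijective submersion, hence a diffeomorphism.

Conversely, let $r=n$. Then $\dim S=n$, so $\Sigma$ is accessible, $S=\mathbb Z$, and $b$ is a local diffeomorphism. Suppose that $b(z)=b(z')$. For large $t$, the states $z\cdot(v,t)$ and $z'\cdot(v,t)$ have the same behavior and lie in a neighborhood of $\sigma(v)$ on which $b$ is injective. So they coincide, and $z=z'$. ∎

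### 4.3 Two dimensions per step

**Lemma 4.4** *Let $N$ be the orbit of a state $z_0$, and let $d=\dim N$. Let $R_k$ be the set of states reached from $z_0$ by staircases with $k$ steps. Then $R_k$ contains a nonempty open subset of $N$ if $k\ge d$. For a jointly analytic system, the same holds if $2k\ge d$.*

*Proof.* We work inside the manifold $N$. We will use the following observation twice: if all the $F_u$ are tangent to a nonempty submanifold of $N$, then so are their brackets, and that submanifold has dimension $d$.

Suppose that $R_k$ contains an analytic submanifold $P$ of dimension $j<d$. We show that $R_{k+1}$ contains one of dimension $j+1$ and, in the jointly analytic case, one of dimension $\min(j+2,d)$. Since $R_0=\{z_0\}$ and $R_k\subseteq R_{k+1}$, the lemma then follows by induction.

By the observation, there are $x_0\in P$ and $v\in\mathbb U$ with $F_v(x_0)\notin T_{x_0}P$. Define

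$$\Phi:P\times(0,\infty)\times\mathbb U\to N,\qquad \Phi(x,t,u)=x\cdot(u,t).$$

Its image lies in $R_{k+1}$. The derivative of $\Phi(\cdot,\cdot,v)$ at $(x_0,1)$ has rank $j+1$, since its range is the image of $T_{x_0}P\oplus\mathbb RF_v(x_0)$ under the differential of the time-one flow. This gives a submanifold of dimension $j+1$, as in [12].

Now let the system be jointly analytic. If $\Phi$ has rank at least $j+2$ somewhere, its image contains a submanifold of dimension $j+2$ and we are done. Otherwise, $\Phi$ has constant rank $j+1$ near $(x_0,1,v)$. By the rank theorem, it maps some open neighborhood $\Omega$ of this point onto a submanifold $Q$ of dimension $j+1$. We claim that $j+1=d$.

The map

$$\Omega\to Q\times\mathbb U,\qquad (x,t,u)\mapsto(\Phi(x,t,u),u)$$

has a block triangular, invertible derivative at $(x_0,1,v)$. Its image therefore contains a product $Q_0\times U_0$ of nonempty open subsets of $Q$ and $\mathbb U$. For $(z,u)$ in this product, write $z=\Phi(x,t,u)$ with $(x,t,u)\in\Omega$. Then

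$$F(z,u)=\partial_t\Phi(x,t,u)\in T_zQ .$$

Fix $z\in Q_0$. The map $u\mapsto F(z,u)\bmod T_zQ$ is analytic on the connected set $\mathbb U$ and vanishes on $U_0$, so it vanishes identically. Thus every $F_u$ is tangent to $Q_0$, and the observation gives $j+1=d$. ∎

**Corollary 4.5** *Let $z_1,z_2$ be states of systems of dimensions $n_1,n_2$. Suppose that $h_1(z_1\cdot w)=h_2(z_2\cdot w)$ for all staircases with $k$ steps. If $k\ge n_1+n_2$, or if both systems are jointly analytic and $2k\ge n_1+n_2$, then $b_1(z_1)=b_2(z_2)$.*

*Proof.* The orbit $N$ of $(z_1,z_2)$ in the product has dimension at most $n_1+n_2$. By Lemma 4.4, the analytic function $H$ vanishes on a nonempty open subset of $N$. Since $N$ is connected, $H$ vanishes on all of $N$, and in particular at every state $(z_1,z_2)\cdot w$. ∎

### 4.4 Proof of Theorem 1

Conditions (a) and (b) hold for $\Sigma$ exactly when they hold for $\Sigma_*$. Each $\pi\in\mathcal P$ is onto, so $\Sigma_*^\pi$ has the same set of vector fields as $\Sigma_*$, and every staircase has the form $\pi w$. Hence $\Sigma_*^\pi$ is irreducible.

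**The test: (a) ⇔ (b).** Clearly (a) implies (b). For the converse, apply Corollary 4.5 to the state $\sigma_*(\bar u)$ of $\Sigma_*$ and the state $\sigma_*(\pi\bar u)$ of $\Sigma_*^\pi$. Both systems have dimension $r$. Both are jointly analytic if $\Sigma$ is jointly analytic and $\pi$ is analytic. So the two states have the same behavior, and Lemma 4.2(i) gives (a).

**Sufficiency of equivariances: (d) ⇒ (c) ⇒ (a), and (e) ⇒ (a).** The first implication is trivial. Let $\rho$ be a $\pi$-equivariance on an open set $D$, and let $z\in D$. Fix the levels of a staircase $w$. If the durations are small, the trajectory from $z$ stays in $D$. By (3) and uniqueness of solutions, $\rho(z\cdot w)=\rho(z)\cdot\pi w$, and so

$$h_*(z\cdot w)=h_*(\rho(z)\cdot\pi w).$$

By analyticity, this last equality holds for all durations. Lemma 4.2(i) now gives (a). The same argument applies to the system in (e).

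**Necessity: (a) ⇒ (d).** Form the set $\Gamma$ for $\Sigma_*$ and $\Sigma_*^\pi$. Both systems are observable, so $\Gamma$ is the graph of a bijection $\rho:D\to D'$ between subsets of $\mathbb Z_*$. Lemma 4.2(iii), applied in both directions, shows that $D$ and $D'$ are open and that $\rho$ and $\rho^{-1}$ are analytic.

By (a), $\Gamma$ contains all the pairs $(\sigma_*(v),\sigma_*(\pi v))$. It is also forward invariant. Since $\pi$ is onto, both $D$ and $D'$ contain all steady states and are forward invariant. Moreover,

$$\rho(z\cdot(u,t))=\rho(z)\cdot(\pi u,t),\qquad h_*(\rho(z))=h_*(z).$$

Differentiating the first identity at $t=0$ gives (3).

**One complete vector field.** Suppose that $F_v$ is complete. Then so is its restriction to the orbit $S$, and so is the induced field on $\mathbb Z_*$. Choose $v'$ with $\pi v'=v$. Given $z\in\mathbb Z_*$, choose $t$ with $z\cdot(v',t)\in D$. This is possible because $D$ is a neighborhood of $\sigma_*(v')$. By completeness, there is a state $\tilde z$ with

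$$\tilde z\cdot(v,t)=\rho(z\cdot(v',t)).$$

Lemma 4.2(ii) gives $(z,\tilde z)\in\Gamma$. Hence $D=\mathbb Z_*$.

**Enlarging the state space: (a) ⇒ (e).** Let $G$ be the group generated by $\mathcal P$. By Section 2.1, the accessible systems $\Sigma_*^g$, $g\in G$, are mutually equivalent. Apply Lemma 4.3 to this family. We obtain an irreducible system on a manifold $M$, equivalent to $\Sigma$, and submersions

$$b_g:\mathbb Z_*\to M,\qquad b_g(z)(w)=h_*(z\cdot gw),$$

whose images cover $M$. The submersion $b_{\mathrm{id}}$ is injective, so it is an open embedding and $\dim M=r$.

Define $(\rho_g\beta)(w)=\beta(g^{-1}w)$. Then $\rho_g\circ b_{g'}=b_{g'g^{-1}}$, so $\rho_g$ maps $M$ to itself and is analytic. The definition and (4) give

$$\rho_g\rho_{g'}=\rho_{gg'},\qquad \rho_g(\beta\cdot w)=\rho_g(\beta)\cdot gw,\qquad h_M\circ\rho_g=h_M .$$

Differentiating the middle identity gives (3). This completes the proof of Theorem 1. ∎

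## 5 Optimality of the number of steps

We now prove Theorem 2. In parts (i) and (ii), irreducibility needs no separate check. Once the other assertions are proved, Theorem 1 forces $r=n$, and Proposition 2.4 applies.

### 5.1 Polynomial systems that need $n$ steps

We build a ring of stages along which a signal advances by one stage at each change of input. The symmetry is broken only where the ring closes. The discrepancy created there must then travel through all the stages again before it reaches the output.

Let $\ell=\lfloor n/2\rfloor$. Denote the coordinates of $\zeta\in\mathbb R^n$ by $x_1,y_1,\dots,x_\ell,y_\ell$, with a further coordinate $c$ when $n$ is odd. Call $(x_j,y_j)$ *stage $j$*. Let $\dot\zeta=A_u\zeta$ be the stable linear system

$$\dot x_j=-x_j,\qquad \dot y_j=x_j-y_j,\qquad \dot c=-(1+u^2)c .$$

Let $J_u$ be the affine bijection that fixes every $y_j$, sends $x_j$ to $x_j+uy_{j-1}$ for $j\ge2$, and acts on the remaining coordinates by

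$$\begin{aligned}
&x_1\mapsto x_1+u+u^2y_\ell &&(n\text{ even}),\\
&x_1\mapsto x_1+u+uc+\tfrac12u^2y_\ell,\qquad c\mapsto c+uy_\ell &&(n\text{ odd}).
\end{aligned}$$

Its linear part $J_u'$ is unipotent. Define

$$F(z,u)=(J_u')^{-1}A_uJ_u(z),$$

and let $h(z)$ be the $y_\ell$-coordinate of $z$.

The map $F$ is polynomial, and affine in $z$, so (A1) and (A2) hold. For constant $u$, the variable $\zeta=J_u(z)$ satisfies $\dot\zeta=A_u\zeta$, and the output is its coordinate $y_\ell$. So (A3) holds and the system adapts.

We follow a staircase in the variable $\zeta$, starting from $\zeta=0$ at a background $u_0$. Put

$$\delta_i=u_i-u_{i-1},\qquad \kappa_i=\delta_it_ie^{-t_i}.$$

At the start of step $i$, $\zeta$ jumps by the map $J_{u_i}J_{u_{i-1}}^{-1}$. For $j\ge2$ this adds $\delta_iy_{j-1}$ to $x_j$. For even $n$, it adds $\delta_i+(u_i^2-u_{i-1}^2)y_\ell$ to $x_1$. For odd $n$ we have $J_uJ_{u'}=J_{u+u'}$, so the jump is $J_{\delta_i}$. During the step, each stage moves from $(x_j,y_j)$ to $e^{-t_i}(x_j,\,y_j+t_ix_j)$. This gives the following rule.

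> (∗) Let $j\ge2$, and suppose that stages $j,\dots,\ell$ vanish at the end of step $i-1$, when $y_{j-1}=\eta$. Then stages $j+1,\dots,\ell$ vanish throughout step $i$, and $y_j=\kappa_i\eta$ at its end.

Compare this experiment with the one in which all levels, including $u_0$, are translated by $p$. Let $\Delta$ denote the translated value minus the original one. Stages $2,\dots,\ell$ obey linear rules that involve the levels only through the $\delta_i$. So (∗) also holds for the differences.

At the end of step 1, $y_1=\kappa_1$ and all later stages vanish. By (∗), $y_\ell=0$ at each of the first $\ell$ jumps, so $c$ stays zero as well. The two experiments therefore have the same $\zeta$ through step $\ell$. At the end of that step,

$$y_\ell=\lambda:=\kappa_1\cdots\kappa_\ell .$$

If $n$ is even, jump $\ell+1$ creates the single difference $\Delta x_1=\delta_{\ell+1}\mu$, where $\mu=2p\lambda$.

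If $n$ is odd, jump $\ell+1$ creates no difference and sets $c=\delta_{\ell+1}\lambda$. At the end of step $\ell+1$, the only difference is

$$\Delta c=\mu:=\delta_{\ell+1}\lambda\,e^{-t_{\ell+1}}\left(e^{-(u_{\ell+1}+p)^2t_{\ell+1}}-e^{-u_{\ell+1}^2t_{\ell+1}}\right).$$

Jump $\ell+2$ then gives $\Delta x_1=\delta_{\ell+2}\mu$.

In both cases, all stages agree through step $n-\ell$. At the end of step $n-\ell+1$, stages $2,\dots,\ell$ still agree and $\Delta y_1=\mu\kappa_{n-\ell+1}$. By (∗), $\Delta y_\ell=0$ through step $n-1$, and at the end of step $n$,

$$\Delta y_\ell=\mu\,\kappa_{n-\ell+1}\cdots\kappa_n .$$

For every $p\ne0$, this is nonzero for a suitable staircase. This proves (i). ∎

### 5.2 Systems that need $2n$ steps

Choose nonzero $C^\infty$ functions $\alpha,\beta,\gamma$ on $\mathbb R$ whose supports are pairwise disjoint and avoid $0$. Take $\alpha$ and $\beta$ even, and $\gamma$ odd with $|\gamma|<1$. Put $\theta_j=\alpha$ for odd $j$ and $\theta_j=\beta$ for even $j$. Consider

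$$\dot z_1=-z_1+\theta_1(u)+\gamma(u)z_n,\qquad \dot z_j=-z_j+\theta_j(u)z_{j-1}\quad(2\le j\le n),\qquad y=z_n .$$

For each constant input, this is an affine system whose matrix is triangular with negative diagonal. So (A1)–(A3) hold, and $\sigma(0)=0$. Replacing $u$ by $-u$ changes only the sign of $\gamma$.

Suppose that $z_i=\dots=z_n=0$ at the start of a step, where $i<n$. Then $z_{i+1},\dots,z_n$ vanish throughout the step. Indeed, either $\theta_{i+1}(u)=0$, or else $\theta_i(u)=\gamma(u)=0$ and $z_i$ stays zero. The same statement, with the same proof, holds for the differences $\Delta z_j$ between the experiments with inputs $-u$ and $u$.

Starting from $0$, it follows that $z_n=0$ during the first $n-1$ steps. In step $n$, either $\gamma(u)=0$ or $z_n$ stays zero. So $\gamma(u)z_n=0$ during the first $n$ steps, and no difference arises in them. The statement about differences then gives $\Delta z_n=0$ for $n-1$ further steps. The system passes the $(2n-1)$-step test.

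Now take $2n$ steps of positive duration whose levels activate, in order,

$$\theta_1,\dots,\theta_n,\ \gamma,\ \theta_2,\dots,\theta_n .$$

These steps successively make $z_1,\dots,z_n,\Delta z_1,\dots,\Delta z_n$ nonzero. So the system is not invariant, which proves (ii). ∎

### 5.3 Smooth systems admit no bound

Let $g(s)=s^2/(1+s^4)$. Let $\omega\ge0$ be a $C^\infty$ function that vanishes exactly on $(-\infty,k]$. Consider

$$\dot x=u-x,\qquad \dot y=-\frac{y}{4k}+g(u-x)-\omega(y)e^u,$$

with output $y$. Since $g$ is bounded, $g(0)=0$ and $y\,\omega(y)\ge0$, assumptions (A2) and (A3) hold with $\sigma(u)=(u,0)$.

Starting from a steady state, we have $y\ge0$ and so $\dot y\le g(u-x)$. Within a step, $s=u-x$ satisfies $\dot s=-s$. One step therefore raises $y$ by at most

$$\int_0^\infty \frac{s\,ds}{1+s^4}<1 .$$

So $\omega(y)=0$ during $k$ steps, and the output depends on the levels only through their increments. The system passes all the $k$-step tests.

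For the ramp $u(t)=1+t$ applied from the background $0$, we have $u-x\equiv1$ and $g\equiv\frac12$. The output eventually exceeds $k$. If the input translated by $p$ gave the same output, subtracting the two equations would give $\omega(y)e^u(e^p-1)=0$, and hence $p=0$. This proves (iii). ∎

**Remark 5.1** The systems of Section 5.1 are not affine in the input. We do not know the optimal number of steps within the subclass of input-affine systems. □

## 6 Testing FCD with one pair of experiments

Condition (b) involves all staircases with $k$ steps and all transformations. For FCD, with exact measurements, one random choice of each is enough.

**Corollary 6.1** *Let $\Sigma$ be a jointly analytic system with $\mathbb U=\mathbb R_{>0}$, satisfying (A1)–(A3). Fix $\bar u>0$ and $k\ge r$. If $\Sigma$ does not have FCD, then*

$$E(p,w):=h(\sigma(\bar u)\cdot w)-h(\sigma(p\bar u)\cdot pw)$$

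*is nonzero for Lebesgue-almost every $(p,u_1,t_1,\dots,u_k,t_k)\in\mathbb R_{>0}^{2k+1}$.*

*Proof.* For any state $z$, the map $\sigma$ is the pointwise limit of the continuous maps $v\mapsto z\cdot(v,l)$ as $l\to\infty$. Hence $E$ is Borel measurable. For fixed $p$, it is analytic in $w$.

Let $G$ be the group of scalings under which $\Sigma$ is invariant. By Theorem 1, $G=\{p:E(p,\cdot)\equiv0\}$. This is a Borel set, since it suffices to check a countable dense set of staircases.

By Steinhaus's theorem, the difference set of a subset of $\mathbb R$ of positive measure contains a neighborhood of $0$. So if $G$ had positive measure, the group $\ln G$ would be all of $\mathbb R$, and $\Sigma$ would have FCD. Thus $G$ has measure zero.

For $p\notin G$, the zero set of the nonzero analytic function $E(p,\cdot)$ has measure zero. Fubini's theorem completes the proof. ∎

Comparing two final output values therefore decides FCD with probability one, when the scale, levels and durations are drawn from any joint probability density. By Theorem 2(i), the same procedure with $r-1$ steps can fail with probability one for every $r\ge2$.
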